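# Fejér–Riesz factorization for partially commuting isometries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P$ be the monoid whose generators commute according to a finite graph $\Gamma$. We determine when strictly positive trigonometric polynomials over $P$ factor as $B^*B$ with $B$ analytic. Positivity on unitary representations suffices exactly when $\Gamma$ is chordal. This is also exactly when isometries commuting according to $\Gamma$ always extend to unitaries commuting according to $\Gamma$.

For every $\Gamma$, positivity on *isometric* representations suffices, and it gives degree bounds in all letters at once. The degree of a balanced polynomial is preserved. In general the degree grows by a factor $O(\varepsilon^{-1/2})$, where $\varepsilon$ is the relative margin of positivity, and this exponent is optimal. On a product of two free semigroups, positivity of a balanced polynomial is therefore a single semidefinite program for isometries, although it is undecidable for unitaries. In Bell scenarios, the passage from unitaries to isometries turns the commuting operator correlations into precisely the almost quantum correlations.

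## 1. Introduction

A nonnegative trigonometric polynomial on the circle is the squared modulus of an analytic polynomial of the same degree. This theorem of Fejér and Riesz makes three assertions: a factor exists, it is analytic, and its degree is preserved. All three survive operator coefficients [Ro68]. In several commuting variables, the first two survive for strictly positive polynomials [Dr04].

All three also hold for freely noncommuting variables [Mc01]; see [Po95, HMP04] for related results. In a general group algebra, strictly positive elements are sums of squares [HM04], with no control of analyticity or degree. Over a product of two free groups, positivity is undecidable [MSZ23].

Between these extremes, Klep, Levenson and McCullough [KLM25] obtained analytic factorizations on $\langle x\rangle_{\mathtt g}\times\mathfrak Y$, where $\langle x\rangle_{\mathtt g}$ is a free semigroup and $\mathfrak Y$ is a group, with optimal degree in the first factor. With Jindal they have since treated other free products and operator coefficients [JKLM26]. In both papers, analyticity in the second factor refers to a monoid $\mathcal Y$ with $\mathfrak Y=\mathcal Y^{-1}\mathcal Y$. This Ore condition admits $\mathbb N^{\mathtt h}$ and excludes a second free semigroup.

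We ask whether both factors may be free semigroups and, more generally, *which pairs of letters may be made to commute without losing the analytic factorization*. We answer this for every pattern of commutation, and find what replaces the theorem when it fails.

### 1.1. Notation

Let $\Gamma$ be a simple graph on a finite alphabet $X$, and write $x\sim y$ for adjacency. Let $P$ and $G$ be the monoid and the group presented by
$$\langle X\mid xy=yx\ \text{ for } x\sim y\rangle .$$
The identity is $e$. The graph is *chordal* if it has no induced cycle of length at least four. A vertex is *simplicial* if its neighbors are pairwise adjacent. For a subset $D$ of a group, put $\ell\text{-Frac}\,D=\{p^{-1}q:p,q\in D\}$.

The monoid $P$ embeds in $G$. We use two further standard facts; see [CL02].

* **(F1)** A word represents an element of $xP$ exactly when it contains $x$ and all letters before the first $x$ are adjacent to $x$. The mirror statement holds for $Px$. In particular, $Px\cap Py=\varnothing$ for distinct nonadjacent letters.
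* **(F2)** Each element of $\ell\text{-Frac}\,P$ has an expression $p^{-1}q$ such that all its other expressions as a left fraction are $(sp)^{-1}(sq)$ with $s\in P$.

As in [KLM25], we carry along a group $\mathfrak Y$ and a submonoid $\mathcal Y$ with $\mathfrak Y=\ell\text{-Frac}\,\mathcal Y$. The group may be trivial. A *trigonometric polynomial* is a finite sum
$$A=\sum_\gamma A_\gamma\,\gamma,\qquad A_\gamma\in M_K(\mathbb C),\quad \gamma\in \ell\text{-Frac}\,P\times\mathfrak Y .$$
An *analytic polynomial* has coefficients in some $M_{K',K}(\mathbb C)$ and support in $P\times\mathcal Y$. Products and adjoints are taken over $\mathbb C[G\times\mathfrak Y]$.

An *isometric representation* $\tau=(V,\rho)$ consists of isometries $V_x$, with $V_xV_y=V_yV_x$ for $x\sim y$, and a unitary representation $\rho$ of $\mathfrak Y$ commuting with them. No condition is placed on the ranges or adjoints of the $V_x$. We call $\tau$ *unitary* if every $V_x$ is unitary. An *extension* of $\tau$ is a representation that restricts to $\tau$ on an invariant subspace. By (F2), the formulas
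$$\tau(p^{-1}q\,g)=V_p^*V_q\,\rho(g),\qquad A(\tau)=\sum_\gamma A_\gamma\otimes\tau(\gamma)$$
are unambiguous, and $(B^*B)(\tau)=B(\tau)^*B(\tau)$ for analytic $B$. We write $T\succ0$ if $\langle T\xi,\xi\rangle>0$ for all $\xi\ne0$.

To measure degree, fix a coloring of $X$ with $k$ colors in which adjacent letters receive different colors. Counting letters of each color defines a homomorphism $\deg:G\times\mathfrak Y\to\mathbb Z^k$ that vanishes on $\mathfrak Y$. For a product of $k$ free semigroups, one can take the $k$ word lengths. Let $P_{\le\mathbf n}=\{p\in P:\deg p\le\mathbf n\}$, with the coordinatewise order.

An analytic polynomial has *degree at most* $\mathbf n$ if it is supported in $P_{\le\mathbf n}\times\mathcal Y$. A trigonometric polynomial has degree at most $\mathbf n$ if it is supported in $\ell\text{-Frac}\,P_{\le\mathbf n}\times\mathfrak Y$. It is *balanced* if $\deg$ vanishes on its support.

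### 1.2. Main results

**Theorem 1.1 (Chordality).** *The following are equivalent.*

1. *$\Gamma$ is chordal.*
2. *Every tuple of isometries commuting according to $\Gamma$ extends to a tuple of unitaries commuting according to $\Gamma$.*
3. *For all $\mathfrak Y$, $\mathcal Y$ and $K$, every trigonometric polynomial $A$ with $A(\tau)\succ0$ for all unitary $\tau$ equals $B^*B$ for an analytic $B$.*
4. *Statement (3) holds for scalar polynomials and trivial $\mathfrak Y$.*

**Remark 1.2.** Statement (2) is Itô's theorem [It58] for complete graphs, and is due to Opěla for forests [Op06, Lemma 2.2]. Opěla also proved that *contractions* commuting according to $\Gamma$ always have a corresponding unitary dilation if and only if $\Gamma$ is a forest. His counterexamples are nilpotent and do not decide the case of isometries. See [LS25] for recent work on dilating contractive representations of such monoids. To our knowledge, the graphs satisfying (2) had not been determined.

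The monoid $\langle x\rangle_2\times\langle y\rangle_2$ comes from the four-cycle, so two free semigroups do not admit the factorization. In fact, the Ore condition of [KLM25] cannot be weakened at all (Example 8.1).

The next theorem holds for every graph.

**Theorem 1.3 (Fejér–Riesz theorem for isometries).** *Let $A=A^*$ be a trigonometric polynomial of degree at most $\mathbf n$.*

(a) *If $A$ is balanced and $A(\tau)\succ0$ for all isometric $\tau$, then $A=B^*B$ with $B$ analytic of degree at most $\mathbf n$. When $\mathfrak Y$ is finite, $A(\tau)\succeq0$ suffices.*

(b) *If $0<\varepsilon<1$ and $\varepsilon I\preceq A(\tau)\preceq I$ for all isometric $\tau$, then $A=B^*B$ with $B$ analytic of degree at most*
$$5\sqrt{k/\varepsilon}\;\mathbf n .$$

*If $\Gamma$ is chordal, the hypotheses need only be checked for unitary $\tau$.*

**Remark 1.4.** The bounds do not depend on $K$, on $\mathfrak Y$, or on the number of letters of each color. They control all $k$ colors simultaneously, whereas [KLM25, JKLM26] control one free factor. As in those papers, the degree in $\mathfrak Y$ is not bounded. The exponent of $\varepsilon$ is optimal as soon as $\Gamma$ has an edge (Example 8.3). For commuting variables, rates of this order are known [LS23, BR23].

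**Remark 1.5.** Take $\mathfrak Y$ trivial. By (a), a balanced $A$ is positive semidefinite on isometries exactly when there is a block matrix $(Q_{p,q})_{p,q\in P_{\le\mathbf n}}\succeq0$ with $\sum_{p^{-1}q=\gamma}Q_{p,q}=A_\gamma$ for all $\gamma$. This is decidable for algebraic coefficients. The same problem for unitaries is undecidable, already in degree $(1,1)$ on a product of two free semigroups (Example 8.4).

The distinctive feature of [KLM25] is that the degree in some of the letters is preserved without any balance assumption. We can say exactly which sets of letters have this feature.

**Theorem 1.6 (Preserving the degree in a set of letters).** *Let $\Gamma$ be chordal, $S\subseteq X$ and $n\ge1$. Let $D$ consist of the elements of $P$ with at most $n$ letters from $S$, counted with multiplicity. The following are equivalent.*

1. *For all $\mathfrak Y$, $\mathcal Y$ and $K$, every $A$ supported in $\ell\text{-Frac}\,D\times\mathfrak Y$ with $A(\tau)\succ0$ for all unitary $\tau$ equals $B^*B$ with $B$ supported in $D\times\mathcal Y$.*
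2. *The letters of $S$ are simplicial and pairwise nonadjacent.*

For an edgeless graph and $S=X$, this gives the free semigroup case of [KLM25, Theorem 1.1], with word length in place of the finer shortlex order.

Our last main result concerns Bell scenarios. Each of $k$ parties has finitely many questions $s$ and answers $a$. Party $\nu$ has projections $F^\nu_{a|s}$, with $\sum_aF^\nu_{a|s}=I$, on a common Hilbert space with a unit vector $\psi$. The numbers
$$p(\mathbf a|\mathbf s)=\langle F^1_{a_1|s_1}\cdots F^k_{a_k|s_k}\psi,\psi\rangle$$
form a *commuting operator correlation* if the projections of different parties commute. They form an *almost quantum correlation* if each vector $F^1_{a_1|s_1}\cdots F^k_{a_k|s_k}\psi$ is unchanged by permuting the factors. The second class is strictly larger [NGHA15].

Suppose instead that party $\nu$ applies a fixed isometry $V_\nu$ and then measures. Its operations are $M^\nu_{a|s}=F^\nu_{a|s}V_\nu$. Call this an *isometric model* if the operations of different parties commute as operators. Its correlation is
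$$p(\mathbf a|\mathbf s)=\|M^1_{a_1|s_1}\cdots M^k_{a_k|s_k}\psi\|^2 .$$

**Theorem 1.7.** *The correlations of isometric models are exactly the almost quantum correlations. Those of models with every $V_\nu$ unitary are exactly the commuting operator correlations.*

Thus almost quantum correlations have a model whose commutation relations do not refer to the state. A related description, by decoherence functionals, is given in [DHW14].

### 1.3. Further results and guide to the paper

Section 2 reduces factorization to the realization of states. Section 3 realizes truncated states by isometries, for any graph. Section 4 passes from isometries to unitaries when the graph is chordal, and Section 5 constructs the obstructions. The main results are proved in Section 6. Section 7 extends the chordality criterion to all Artin monoids, and Section 8 contains examples.

## 2. From states to factorizations

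In this section $G$ may be any group, and $e\in D\subseteq G$. Let $\mathcal V_D$ be the space of $K\times K$ polynomials supported in $\ell\text{-Frac}\,D\times\mathfrak Y$. A *$D$-state* is a linear functional $\varphi$ on $\mathcal V_D$ with $\varphi(I)=1$ and $\varphi(B^*B)\ge0$ for all $B$ supported in $D\times\mathfrak Y$. The following separation argument is standard; compare [HM04, JKLM26].

**Lemma 2.1.** *If $A=A^*\in\mathcal V_D$ and $\varphi(A)>0$ for every $D$-state, then $A=B^*B$ with $B$ supported in $D\times\mathcal Y$.*

*Proof.* The elements $B^*B$ with $B$ supported in $D\times\mathfrak Y$ form a convex cone $\mathcal C$, which contains the positive semidefinite constants. For $\gamma=\alpha^{-1}\beta$ with $\alpha,\beta\in D\times\mathfrak Y$, and $C\in M_K(\mathbb C)$,
$$(1+\|C\|^2)I+C\gamma+C^*\gamma^{-1}=(I\alpha+C\beta)^*(I\alpha+C\beta)+(\|C\|^2I-C^*C)\in\mathcal C .$$
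So $I$ is an algebraic interior point of $\mathcal C$ in the hermitian part of $\mathcal V_D$. If $A\notin\mathcal C$, the Hahn–Banach theorem gives a $D$-state with $\varphi(A)\le0$. Hence $A=B^*B\in\mathcal C$.

Every finite subset of $\mathfrak Y$ has a left translate in $\mathcal Y$ [KLM25, Lemma 3.6]. Multiplying $B$ on the left by a suitable element of $\mathfrak Y$ finishes the proof. ∎

A $D$-state defines a semi-inner product $\langle b,c\rangle=\varphi(c^*b)$ on the $1\times K$ polynomials supported in $D\times\mathfrak Y$. Let $\mathcal H_\varphi$ be the resulting Hilbert space and $\rho$ the unitary representation of $\mathfrak Y$ by left multiplication. Write $[p,j]$ for the class of the row with $p$ in position $j$ and zeros elsewhere. With $E_{ij}$ the matrix units,
$$\langle\rho(g)[q,j],[p,i]\rangle=\varphi(E_{ij}\,p^{-1}q\,g).\tag{2.1}$$
For $D'\subseteq D$, let $\mathcal H(D')$ be the closed span of the vectors $\rho(g)[p,j]$ with $p\in D'$. If $xD'\subseteq D$, then by (2.1)
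$$\lambda_x:\mathcal H(D')\to\mathcal H(xD'),\qquad \rho(g)[p,j]\mapsto\rho(g)[xp,j]\tag{2.2}$$
is an isometry intertwining $\rho$.

Suppose $\tau=(V,\tilde\rho)$ acts on a space containing $\mathcal H_\varphi$, that $\tilde\rho$ extends $\rho$, and that $V_p[e,j]=[p,j]$ for all $p\in D$. Then $\xi=([e,j])_{j=1}^K$ is a unit vector and
$$\varphi(A)=\langle A(\tau)\xi,\xi\rangle\qquad(A\in\mathcal V_D).\tag{2.3}$$
If $D$ is a monoid, the maps $\lambda_x$ form an isometric representation on $\mathcal H_\varphi$. Any unitary extension of it then satisfies (2.3).

## 3. Truncated states arise from isometric representations

Here $\Gamma$ is arbitrary. We show that a state given only up to a fixed degree becomes a vector state of an isometric representation after a smoothing that fixes balanced polynomials.

**Lemma 3.1.** *Let $T_x$, $x\in X$, be partial isometries on $\mathcal H$ commuting with a unitary representation $\rho$ of $\mathfrak Y$, and put $R_x=T_x^*T_x$. Suppose that*
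$$T_xT_y=T_yT_x,\qquad R_xT_y=T_yR_x\qquad(x\sim y).$$
*Then there is an isometric representation $(V,I\otimes\rho)$ on $\ell^2(P)\otimes\mathcal H$ such that $V_x(\delta_e\otimes h)=\delta_e\otimes T_xh$ whenever $R_xh=h$.*

*Proof.* Let $L_x\delta_p=\delta_{xp}$. Let $Q_x$ be the projection onto the closed span of those $\delta_p$ for which every letter of $p$ is adjacent to $x$; this includes $\delta_e$. Define
$$V_x=Q_x\otimes T_x+(L_x\otimes I)(I-Q_x\otimes R_x).$$
The two summands are partial isometries with complementary initial projections. Their ranges are orthogonal because $Q_xL_x=0$. So $V_x$ is an isometry. It commutes with $I\otimes\rho$ and acts as stated on $\delta_e\otimes h$.

Let $x\sim y$. All letters of $yp$ are adjacent to $x$ exactly when all letters of $p$ are, so $Q_xL_y=L_yQ_x$. Hence $L_x$ and $Q_x$ commute with $L_y$ and $Q_y$. By the hypothesis and its adjoint, $T_x$ and $R_x$ commute with $T_y$ and $R_y$. Therefore $V_xV_y=V_yV_x$. ∎

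Fix $\mathbf d\in\mathbb N^k$ and a real unit vector $w\in\ell^2(\mathbb Z^k)$ supported in $\{0\le\mathbf m\le\mathbf d\}$. Set
$$\kappa(\mathbf r)=\sum_{\mathbf m}w_{\mathbf m}w_{\mathbf m+\mathbf r},\qquad \Phi\Big(\sum C_\gamma\gamma\Big)=\sum\kappa(\deg\gamma)\,C_\gamma\gamma .$$
Since $\kappa(0)=1$, the map $\Phi$ fixes balanced polynomials. Since $\kappa$ is real and even, $\Phi$ commutes with the adjoint.

**Proposition 3.2.** *For every $P_{\le\mathbf n+\mathbf d}$-state $\varphi$ there are an isometric representation $\tau$ and a unit vector $\xi$ such that*
$$\varphi(\Phi C)=\langle C(\tau)\xi,\xi\rangle$$
*for all trigonometric polynomials $C$ of degree at most $\mathbf n$.*

*Proof.* Put $\mathbf N=\mathbf n+\mathbf d$ and form the external direct sum
$$\mathcal H=\bigoplus_{0\le\mathbf m\le\mathbf N}\mathcal H(P_{\le\mathbf m}),$$
with $\rho$ acting diagonally. Let $x$ have color $\nu$. If $m_\nu<N_\nu$, let $T_x$ map summand $\mathbf m$ into summand $\mathbf m+\deg x$ by the isometry (2.2). On the other summands let $T_x=0$.

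Then $R_x$ is the projection onto the summands with $m_\nu<N_\nu$. A neighbor $y$ of $x$ has a different color, so $T_y$ does not change $m_\nu$ and commutes with $R_x$. On summand $\mathbf m$, both $T_xT_y$ and $T_yT_x$ are multiplication by $xy$ if $\mathbf m+\deg xy\le\mathbf N$, and both vanish otherwise. Let $\tau$ be the representation given by Lemma 3.1.

Identify $\mathcal H$ with $\delta_e\otimes\mathcal H$, and let $\xi_j$ have component $w_{\mathbf m}[e,j]$ in summand $\mathbf m$. For $q\in P_{\le\mathbf n}$ and $\mathbf m\le\mathbf d$ we have $\mathbf m+\deg q\le\mathbf N$. So, as the letters of $q$ are applied to $\xi_j$, each letter $x$ acts on a vector in the range of $R_x$. It follows that $V_q\xi_j$ has component $w_{\mathbf m}[q,j]$ in summand $\mathbf m+\deg q$. By (2.1),
$$\langle\tau(p^{-1}q\,g)\xi_j,\xi_i\rangle=\kappa(\deg q-\deg p)\,\varphi(E_{ij}\,p^{-1}q\,g)\qquad(p,q\in P_{\le\mathbf n}).$$
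Take $\xi=(\xi_j)_j$. The case $C=I$ shows that $\|\xi\|=1$. ∎

Put $\|C\|=\sup_\tau\|C(\tau)\|$, the supremum being over isometric representations. This is a norm, since the regular representation of $G\times\mathfrak Y$ is among them. We next choose $\Phi$ close to the identity. Inverting such a smoothing is the polynomial kernel method of [Dr04, FF21, LS23].

**Lemma 3.3.** *Let $d_\nu=\lfloor4n_\nu\sqrt{k/\varepsilon}\rfloor$. Then $w$ can be chosen so that $\|\Phi C-C\|\le\varepsilon\|C\|$ for all $C$ of degree at most $\mathbf n$.*

*Proof.* Take $w=w^1\otimes\dots\otimes w^k$, where $w^\nu$ is the unit vector proportional to
$$\Big(\sin\tfrac{\pi(m+1)}{d_\nu+2}\Big)_{m=0}^{d_\nu}.$$
The measure $d\mu_\nu=|\sum_mw^\nu_me^{\mathrm imt}|^2\,dt/2\pi$ on $[-\pi,\pi]$ is an even probability measure, and $\int\cos t\,d\mu_\nu=\cos\frac{\pi}{d_\nu+2}$. Since $t^2\le\frac{\pi^2}2(1-\cos t)$ on this interval,
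$$\int t^2\,d\mu_\nu\le\frac{\pi^4}{4(d_\nu+2)^2}.$$

Let $\alpha^\nu_t$ be induced by multiplying the letters of color $\nu$ by $e^{\mathrm it}$. It preserves the norm. We have $\Phi=\Phi_1\cdots\Phi_k$, where $\Phi_\nu=\int\alpha^\nu_t\,d\mu_\nu$ is a contraction.

The function $t\mapsto\alpha^\nu_tC$ is a vector-valued trigonometric polynomial of degree at most $n_\nu$ and constant norm $\|C\|$. Bernstein's inequality, applied after composing with linear functionals, bounds its second derivative by $n_\nu^2\|C\|$. As $\mu_\nu$ is even,
$$\|\Phi_\nu C-C\|\le\tfrac12n_\nu^2\|C\|\int t^2\,d\mu_\nu\le\frac{\pi^4n_\nu^2}{8(d_\nu+2)^2}\|C\|\le\frac\varepsilon k\|C\| .$$
Telescoping over $\nu$ gives the claim. ∎

## 4. Unitary extensions along a chordal graph

We adjoin the letters one at a time. The doubling in the next proof is the Halmos dilation, used in a similar way in [KLM25, Proposition 5.1].

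**Lemma 4.1.** *Let $U_1,\dots,U_r$ be commuting unitaries on $\mathcal K$ that commute with a unitary representation $\rho$. Let $\mathcal M$ be a closed subspace invariant under $\rho$ and the $U_i$, and let $W:\mathcal M\to\mathcal K$ be an isometry intertwining all these operators. Then there is a unitary $U$ on $\mathcal K\oplus\mathcal K$ that commutes with $\rho\oplus\rho$ and every $U_i\oplus U_i$, and satisfies $U(h\oplus0)=Wh\oplus0$ for $h\in\mathcal M$.*

*Proof.* Put $Z=U_1\cdots U_r$, with $Z=I$ if $r=0$. The spaces $Z^{-n}\mathcal M$ increase. The closure $\mathcal M_\infty$ of their union reduces $\rho$. It also reduces each $U_i$, since $U_i^{-1}=Z^{-1}\prod_{j\ne i}U_j$.

Because $WZ=ZW$ on $\mathcal M$, the formula $Z^{-n}h\mapsto Z^{-n}Wh$ extends $W$ to an isometry on $\mathcal M_\infty$. Extend it by zero on $\mathcal M_\infty^\perp$. The resulting partial isometry $\widetilde W$ commutes with $\rho$ and the $U_i$, and hence so does its adjoint. Take
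$$U=\begin{pmatrix}\widetilde W&I-\widetilde W\widetilde W^*\\ I-\widetilde W^*\widetilde W&-\widetilde W^*\end{pmatrix}.\qquad∎$$

**Proposition 4.2.** *If $\Gamma$ is chordal, every isometric representation $(V,\rho)$ has a unitary extension.*

*Proof.* Induct on $|X|$, the empty case being trivial. A nonempty chordal graph has a simplicial vertex $x$ [Di61], and deleting it leaves a chordal graph. So $\rho$ and the $V_y$, $y\ne x$, extend from their space $\mathcal H$ to a unitary representation on some $\mathcal K$.

The unitaries belonging to the neighbors of $x$ commute with each other. Apply Lemma 4.1 to them, with $\mathcal M=\mathcal H$ and $W=V_x$. Let $x$ act by the resulting unitary, and double all the other operators. ∎

## 5. Obstructions from cycles

The first obstruction transfers to polynomials the familiar failure of positive completion on a cycle [GJSW84, AHMR88]. For chordality in the extension theory of positive definite functions, see [BT11].

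Let $D$ be a subset of a group and let $c_1,\dots,c_m$ be elements of that group. For each group element $h$, put $I_h=\{i:h\in Dc_i\}$.

**Lemma 5.1.** *Let $a\in M_m(\mathbb C)$ be hermitian and $A=(a_{ij}\,c_ic_j^{-1})_{i,j}$. For every unitary representation $\tau$, the operator $A(\tau)$ is unitarily equivalent to $a\otimes I$. If $A=B^*B$ with $B$ supported in $D$, then $\operatorname{tr}(a\theta)\ge0$ for every hermitian matrix $\theta$ whose principal submatrices on the sets $I_h$ are positive semidefinite.*

*Proof.* For the first claim, conjugate by $\operatorname{diag}(\tau(c_i))$. For the second, write column $j$ of $B$ as $\sum_hb_{h,j}\,hc_j^{-1}$. The vector $b_{h,j}$ vanishes unless $j\in I_h$. Comparing coefficients of $c_ic_j^{-1}$ gives $a_{ij}=\sum_hb_{h,i}^*b_{h,j}$. So $a$ is a sum of positive semidefinite matrices, each supported on some $I_h\times I_h$. ∎

Read indices modulo $m\ge3$, and put $\omega_1=\dots=\omega_{m-1}=1$, $\omega_m=-1$. Call $(c_1,\dots,c_m)$ a *$D$-cycle* if $Dc_i\cap Dc_{i+1}\ne\varnothing$ for all $i$ and every $I_h$ lies in an arc of fewer than $m/2$ steps. For $m\ge4$, the second condition holds whenever $Dc_i\cap Dc_j=\varnothing$ for all distinct nonconsecutive $i,j$. Note that $Dc_i$ meets $Dc_j$ exactly when $c_ic_j^{-1}\in\ell\text{-Frac}\,D$.

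**Corollary 5.2.** *Given a $D$-cycle and a number $\lambda$ with $2\cos(\pi/m)<\lambda<2$, the polynomial*
$$A_\lambda=\lambda I-\sum_{i=1}^m\omega_i\big(E_{i,i+1}\,c_ic_{i+1}^{-1}+E_{i+1,i}\,c_{i+1}c_i^{-1}\big)$$
*is supported in $\ell\text{-Frac}\,D$ and satisfies $(\lambda-2\cos\frac\pi m)I\preceq A_\lambda(\tau)\preceq4I$ for all unitary $\tau$. It has no factorization $B^*B$ with $B$ supported in $D$.*

*Proof.* The underlying scalar matrix $a$ has eigenvalues $\lambda-2\cos((2r+1)\pi/m)$. If $i$ and $j$ are joined by an arc of fewer than $m/2$ steps, let $\theta_{ij}$ be the product of the signs $\omega$ along it. Otherwise let $\theta_{ij}=0$. On each such arc, $\theta$ is positive semidefinite of rank one. But $\operatorname{tr}(a\theta)=m(\lambda-2)<0$. ∎

A scalar obstruction needs a cyclic isometric representation with no unitary extension. We construct one directly.

**Proposition 5.3.** *Suppose $\Gamma$ has an induced cycle $x_1,\dots,x_m$ with $m\ge4$, and let $\mathfrak Y$ be trivial. There is a scalar trigonometric polynomial $f$ with $f(\tau)\succeq\frac4mI$ for all unitary $\tau$, while $\langle f(\tau_0)\xi,\xi\rangle=0$ for some isometric $\tau_0$ and some unit vector $\xi$.*

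*Proof.* Letting the other letters act as the identity in $\tau_0$, we may assume that $\Gamma$ is the cycle. Choose distinct words $t_1,\dots,t_m$ of a common length in the nonadjacent letters $x_1,x_3$, such that $t_i$ does not begin with $x_i$. Erasing all other letters shows that the sets $Pt_i$ are pairwise disjoint. Put
$$b_i=x_{i+1}t_i-\omega_i\,x_it_{i+1},\qquad f=\sum_{i=1}^mb_i^*b_i .$$

*Step 1: unitaries.* Let $\tau$ be unitary, $\zeta$ a unit vector, and $\eta_i=\tau(x_i^{-1}t_i)\zeta$. Since $x_i\sim x_{i+1}$, we have $\|b_i(\tau)\zeta\|=\|\eta_i-\omega_i\eta_{i+1}\|$. The $m$ vectors on the right add up to $2\eta_1$. The Cauchy–Schwarz inequality gives $\langle f(\tau)\zeta,\zeta\rangle\ge4/m$.

*Step 2: twisted shifts.* Let $\mathcal M=\ell^2(P\setminus\{e\})$, with basis $(u_p)$ and shifts $L_xu_p=u_{xp}$. Let $\Sigma u_p=-u_p$ if $p$ is a word in $x_2,x_m$ ending in $x_m$, and $\Sigma u_p=u_p$ otherwise. The letters $x_2,x_m$ generate a free monoid and $p\ne e$, so $\Sigma$ commutes with $L_{x_2}$ and $L_{x_m}$. Hence
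$$W_{x_1}=L_{x_1}\Sigma,\qquad W_{x_i}=L_{x_i}\quad(i\ne1)$$
is an isometric representation. By inspection,
$$W_{x_{i+1}}u_{x_i}=\omega_i\,W_{x_i}u_{x_{i+1}}\qquad(1\le i\le m).\tag{5.1}$$

*Step 3: a cyclic vector.* Let $J=P\setminus\bigcup_iPt_i$ and $\mathcal H=\ell^2(J)\oplus\mathcal M$. Define $\iota:P\to\mathcal H$ by
$$\iota(p)=\delta_p\quad(p\in J),\qquad\iota(qt_i)=W_qu_{x_i}=\pm u_{qx_i}.$$
Let $V_x=W_x$ on $\mathcal M$ and $V_x\delta_p=\iota(xp)$ for $p\in J$. Each $V_x$ sends basis vectors to basis vectors, up to sign. We check that it does so injectively. Only the vectors $\delta_p$ with $p\in J$ and $xp\notin J$ need attention.

Suppose $p\in J$ and $xp=qt_i$. Then $q\notin xP$, since otherwise $p\in Pt_i$. By (F1), every letter of $q$ is adjacent to $x$, and $t_i$ begins with $x$. In particular $x_i\ne x$. So $qx_i$ does not contain the letter $x$, and $u_{qx_i}\perp W_x\mathcal M$.

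Suppose also $p'\in J$, $xp'=q't_j$ and $qx_i=q'x_j$. If $i\ne j$, then $x_i\sim x_j$ by (F1), while $x_j$ occurs in $q$ and $x_i$ occurs in $q'$. This makes $x,x_i,x_j$ a triangle, which is impossible. So $i=j$, and cancellation gives $p=p'$.

Thus the $V_x$ are isometries. We have $V_x\iota(p)=\iota(xp)$ for all $p\in P$, and $\iota(P)$ has dense span. So the $V_x$ commute according to $\Gamma$ and define $\tau_0$. For $\xi=\delta_e$ we have $V_{t_i}\xi=u_{x_i}$, and (5.1) gives $b_i(\tau_0)\xi=0$ for all $i$. ∎

## 6. Proofs of the main results

### 6.1. Proof of Theorem 1.1

Assume (1). Proposition 4.2 gives (2). It also shows that every $P$-state has the form (2.3) with $\tau$ unitary, so Lemma 2.1 gives (3). The same argument with trivial $\mathfrak Y$ shows that (2) implies (4). Clearly (3) implies (4).

If $\Gamma$ is not chordal, take $f$ from Proposition 5.3. Then $f-\frac1m$ is strictly positive on unitary representations and is not positive semidefinite at $\tau_0$. So it has no analytic factorization, and (4) fails. ∎

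### 6.2. Proof of Theorem 1.3

(a) Apply Proposition 3.2 with $\mathbf d=0$. Since $\Phi A=A$, every $P_{\le\mathbf n}$-state satisfies $\varphi(A)=\langle A(\tau)\xi,\xi\rangle>0$. Lemma 2.1 gives the factorization.

Now let $\mathfrak Y$ be finite and assume only $A(\tau)\succeq0$. Factor $A+\delta I=B^*B$ for $0<\delta<1$. The Gram matrices $(B_\alpha^*B_\beta)$, indexed by the finite set $P_{\le\mathbf n}\times\mathcal Y$, are uniformly bounded because $\sum_\alpha B_\alpha^*B_\alpha=A_e+\delta I$. A limit point as $\delta\to0$ is a positive semidefinite Gram matrix for $A$. Factoring it gives the required polynomial.

(b) Choose $\mathbf d$ and $w$ as in Lemma 3.3. The map $\Phi$ preserves the finite-dimensional space of polynomials supported in $\operatorname{supp}A\cup\{e\}$. On that space it is invertible, with $\|\Phi^{-1}-\mathrm{id}\|\le\varepsilon/(1-\varepsilon)$. Put $C=\Phi^{-1}A$, which is hermitian. Since $\Phi I=I$,
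$$\|C-A\|\le\frac{\varepsilon}{1-\varepsilon}\Big\|A-\frac{1+\varepsilon}2I\Big\|\le\frac\varepsilon2 .$$
So $C(\tau)\succeq\frac\varepsilon2I$ for every isometric $\tau$. By Proposition 3.2, every $P_{\le\mathbf n+\mathbf d}$-state satisfies $\varphi(A)=\varphi(\Phi C)\ge\varepsilon/2$. Lemma 2.1 gives a factor of degree at most $\mathbf n+\mathbf d\le5\sqrt{k/\varepsilon}\,\mathbf n$.

Finally, if $\tilde\tau$ extends $\tau$, then $A(\tau)$ is a compression of $A(\tilde\tau)$. The last assertion of the theorem therefore follows from Proposition 4.2. ∎

### 6.3. Proof of Theorem 1.6

Assume (2), and let $\varphi$ be a $D$-state. Let $D'$ consist of the elements with at most $n-1$ letters from $S$. For $y\notin S$, the map $\lambda_y$ is an isometry of $\mathcal H_\varphi$ leaving $\mathcal H(D')$ invariant. For $x\in S$, the map $\lambda_x:\mathcal H(D')\to\mathcal H_\varphi$ is an isometry. It intertwines $\rho$ and the $\lambda_y$ with $y\sim x$; all such $y$ lie outside $S$.

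By Proposition 4.2, extend $\rho$ and the $\lambda_y$, $y\notin S$, to unitaries. Then adjoin the letters $x\in S$ one at a time by Lemma 4.1, with $\mathcal M=\mathcal H(D')$ and $W=\lambda_x$, doubling the other operators at each step. The lemma applies because $x$ is simplicial. No relations are required between letters of $S$.

We obtain a unitary representation $\tau$. Induction on word length gives $\tau(p)[e,j]=[p,j]$ for $p\in D$. By (2.3), $\varphi(A)>0$, and Lemma 2.1 gives (1).

If (2) fails, it suffices by Corollary 5.2 to find a $D$-cycle. Suppose first that $x,y\in S$ are adjacent. Counting letters shows that $x^iy^j\in\ell\text{-Frac}\,D$ exactly when $|i|,|j|,|i+j|\le n$. Hence
$$x^n,\quad y^n,\quad x^{-n}y^n,\quad x^{-n},\quad y^{-n},\quad x^ny^{-n}$$
is a $D$-cycle.

Otherwise some $x\in S$ has distinct nonadjacent neighbors $y,z\notin S$. Then $(x^n,y,x^{-n},z)$ is a $D$-cycle. Indeed, consecutive quotients lie in $\ell\text{-Frac}\,D$, whereas $x^{2n}\notin\ell\text{-Frac}\,D$ and $Py\cap Pz=\varnothing$. ∎

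### 6.4. Proof of Theorem 1.7

We suppress questions and answers where possible. If $v=F^1\cdots F^k\psi$ does not depend on the order of the factors, then each $F^\nu$ fixes $v$. Consequently
$$\|v\|^2=\langle v,\psi\rangle.\tag{6.1}$$

Consider an isometric model. Summing over answers shows that $V_\nu$ commutes with $M^\mu$ and $V_\mu$ for $\mu\ne\nu$. Put $\psi'=V_1\cdots V_k\psi$ and apply $F^1,\dots,F^k$ to $\psi'$ in any order. Before applying $F^\nu$, move $V_\nu$ to the far left; the projection then turns it into $M^\nu$. The result is always $M^1\cdots M^k\psi$. By (6.1), the correlation is almost quantum, with state $\psi'$.

If the $V_\nu$ are unitary, the projections $F^\nu=M^\nu V_\nu^{-1}$ of different parties commute, so the correlation is a commuting operator correlation. All such correlations arise, with $V_\nu=I$.

Conversely, let $(F,\psi)$ give an almost quantum correlation. For $J\subseteq\{1,\dots,k\}$, let $\mathcal H_J$ be the span of the vectors $\prod_{\nu\in J}F^\nu_{a_\nu|s_\nu}\psi$. Summing over the answers of the other parties shows that these vectors do not depend on the order of the factors. It also shows that $\mathcal H_J$ increases with $J$.

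Form $\bigoplus_{\mathbf m\in\mathbb N^k}\mathcal H_{\operatorname{supp}\mathbf m}$, and single out an answer $a_0$ to each question. Let $M^\nu_{a|s}$ map summand $\mathbf m$ into the summand with $m_\nu$ increased by one, acting as
$$F^\nu_{a|s}\quad\text{if }m_\nu=0,\qquad\qquad\delta_{a,a_0}I\quad\text{if }m_\nu>0 .$$
Operations of different parties commute, because $F^\mu F^\nu=F^\nu F^\mu$ on $\mathcal H_J$ for distinct $\mu,\nu\notin J$. The sum $V_\nu=\sum_aM^\nu_{a|s}$ acts by inclusion on every summand. It is therefore an isometry independent of $s$.

For fixed $\nu$ and $s$, the $M^\nu_{a|s}$ have orthogonal ranges. Take their range projections, and add the remaining complement to the one for $a_0$. This gives a projective measurement $\widetilde F^\nu_{a|s}$ with $M^\nu_{a|s}=\widetilde F^\nu_{a|s}V_\nu$. With $\psi$ placed in summand $0$, equation (6.1) shows that this isometric model has the given correlation. ∎

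## 7. Artin monoids

Chordality continues to govern the problem when commutation is replaced by braid relations. Label each edge $x\sim y$ by an integer $m_{xy}\ge2$ and impose $xyx\cdots=yxy\cdots$, with $m_{xy}$ letters on each side. In this section $P$ and $G$ are the resulting Artin monoid and group, $P_T$ and $G_T$ are those of a subset $T\subseteq X$, and $\mathfrak Y$ is trivial. The set $T$ is *spherical* if its Coxeter group is finite. We use the following facts.

* $P$ embeds in $G$ [Pa02], and $G_T$ embeds in $G$ [vdL83].
* $\bigcap_{x\in T}Px$ is nonempty exactly when $T$ is spherical. It then equals $P\Delta_T$ for some $\Delta_T\in P_T$. The element $\Delta_T^2$ is central in $P_T$ and lies in $xP_T$ for each $x\in T$ [BS72].

**Theorem 7.1.** *The following are equivalent.*

1. *$\Gamma$ is chordal and every clique is spherical.*
2. *Isometries satisfying the Artin relations always extend to unitaries satisfying them.*
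3. *Every matrix polynomial supported in $\ell\text{-Frac}\,P$ that is strictly positive on unitary representations of $G$ equals $B^*B$ with $B$ supported in $P$.*

*Proof.* (1)⇒(2). First let $T$ be spherical, $z=\Delta_T^2$, and $V$ an isometric representation of $P_T$ on $\mathcal H$. Let $Z$ be the minimal unitary extension of $V_z$. The formulas $Z^{-n}h\mapsto Z^{-n}V_xh$ define isometries that satisfy the relations and represent $z$ by $Z$. They are onto because $z\in xP_T$. In any unitary extension $U$ of $V$, the closure of $\bigcup_nU_z^{-n}\mathcal H$ is a reducing subspace carrying a copy of this *minimal extension*.

Now induct on $|X|$. Let $x$ be simplicial, with neighbor set $X_0$. Put $X_1=X\setminus\{x\}$, $X_2=X_0\cup\{x\}$ and $G_i=G_{X_i}$. The given isometries extend to a unitary representation of $G_1$, by induction, and to one of $G_2$, because $X_2$ is spherical. These act on $\mathcal K_0\oplus\mathcal L_1$ and $\mathcal K_0\oplus\mathcal L_2$, where $\mathcal K_0$ carries the minimal extension for $X_0$.

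Every unitary representation of $G_0$ is a direct summand of the restriction of a unitary representation of $G_i$, namely the induced one. Choose representations $\mathcal L_1',\mathcal L_1'',\dots$ of $G_0$ so that the action on $\mathcal L_1\oplus\mathcal L_1'$ extends to $G_2$, the action on $\mathcal L_1'\oplus\mathcal L_1''$ extends to $G_1$, and so on alternately. Do the same for $\mathcal L_2$, with the groups exchanged. Pairing adjacent summands in the two possible ways makes
$$\cdots\oplus\mathcal L_2'\oplus\mathcal L_2\oplus\mathcal K_0\oplus\mathcal L_1\oplus\mathcal L_1'\oplus\cdots$$
a representation of $G_1$ and of $G_2$, and the two agree on $G_0$. Every relation involves letters from $X_1$ only or from $X_2$ only. So this is the required extension.

(2)⇒(3) follows from (2.3) and Lemma 2.1.

(3)⇒(1). An induced cycle of length at least four is a $P$-cycle. A minimal nonspherical clique $T$ has at least three elements. For distinct $x,y\in T$, the sets $Px$, $Py$ and $P\Delta_{T\setminus\{x,y\}}$ meet pairwise and have empty triple intersection. So $(x,y,\Delta_{T\setminus\{x,y\}})$ is a $P$-cycle. In both cases Corollary 5.2 contradicts (3). ∎

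## 8. Examples

**Example 8.1 (The Ore condition is necessary).** Let $\mathcal Y$ be any submonoid generating a group $\mathfrak Y$, and suppose $\mathfrak Y\ne\ell\text{-Frac}\,\mathcal Y$. Then there are $y_1,y_2\in\mathcal Y$ with $\mathcal Yy_1\cap\mathcal Yy_2=\varnothing$, since otherwise $\ell\text{-Frac}\,\mathcal Y$ would be a group. For $D=\langle x\rangle_{\mathtt g}\times\mathcal Y$ with $\mathtt g\ge2$, the sequence $(x_1,y_1,x_2,y_2)$ is a $D$-cycle. By Corollary 5.2, for $\sqrt2<\lambda<2$ the polynomial
$$\begin{pmatrix}\lambda&-y_1^{-1}x_1&0&y_2^{-1}x_1\\-x_1^{-1}y_1&\lambda&-x_2^{-1}y_1&0\\0&-y_1^{-1}x_2&\lambda&-y_2^{-1}x_2\\x_1^{-1}y_2&0&-x_2^{-1}y_2&\lambda\end{pmatrix}$$
is strictly positive on unitaries and has no analytic factorization of any degree.

**Example 8.2 (No margin of positivity is enough).** Let $D=\langle x\rangle_2\times\langle y\rangle_2$ and $N=2^d$. Let $c_1,\dots,c_{2N}$ list the words of length $d$ in the $x$ letters and then those in the $y$ letters. Each $I_h$ contains at most one word of each kind. For an $N\times N$ Hadamard matrix $H$, put
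$$a=\begin{pmatrix}I&-\frac2NH\\-\frac2NH^{T}&I\end{pmatrix},\qquad\theta=\begin{pmatrix}I&H\\H^{T}&I\end{pmatrix}.$$
Then $\theta$ is positive semidefinite on each $I_h$, and $\operatorname{tr}(a\theta)=-2N$. By Lemma 5.1, the corresponding $A$ has no analytic factorization, although $\|A(\tau)-I\|=2^{1-d/2}$ for every unitary $\tau$.

**Example 8.3 (The exponent in Theorem 1.3 is optimal).** Let $x\sim y$ and $r\ge2$. Let $c_1,\dots,c_{4r}$ be the elements $x^iy^j$ as $(i,j)$ runs around the boundary of $[0,r]^2$. Let $D\subseteq P$ consist of the elements of degree less than $r$ in the colors of both $x$ and $y$.

Each $I_h$ misses one vertical and one horizontal side of the square, so it lies in an arc of $2r-2$ steps. Thus we have a $D$-cycle. Take $\lambda=1+\cos\frac\pi{4r}$ and $A=A_\lambda/4$.

Then $A$ has degree at most one in each color, and $\varepsilon I\preceq A(\tau)\preceq I$ with $\varepsilon=1/(32r^2)$ for all unitary $\tau$. The same holds for isometric $\tau$, because $A$ involves only two commuting isometries, and these extend to commuting unitaries. Every analytic factor of $A$ has degree at least $r=(32\varepsilon)^{-1/2}$ in some color. In particular, the balance assumption in Theorem 1.3(a) cannot be removed.

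**Example 8.4 (Undecidability for unitaries).** For suitable $\mathtt g$, it is undecidable whether an element of $\mathbb C[\mathbb F_{\mathtt g}\times\mathbb F_{\mathtt g}]$ with algebraic coefficients is positive semidefinite on all unitary representations [MSZ23]. The standard linearization reduces this problem to balanced polynomials. Indeed, $A_0+C\gamma_1\gamma_2+C^*(\gamma_1\gamma_2)^{-1}$ is the Schur complement of the lower right corner in
$$\begin{pmatrix}A_0+I+C^*C&I\gamma_1-C^*\gamma_2^{-1}\\I\gamma_1^{-1}-C\gamma_2&I\end{pmatrix}.$$
Repeating this step yields a matrix polynomial that is affine in the generators $u_i,v_j$ of the two free groups and their inverses. Substitute $u_i=x_0^{-1}x_i$ and $v_j=y_0^{-1}y_j$.

The result is a balanced polynomial of degree at most $(1,1)$ on $\langle x\rangle_{\mathtt g+1}\times\langle y\rangle_{\mathtt g+1}$. It is positive semidefinite on unitaries exactly when the original element is. By Theorem 1.3(a), its positivity on isometries is decided by one semidefinite program.
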